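# On Trapping Sets and the Optimal Decoding Radius of Expander Codes under Symmetric Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LDPC codes whose $\gamma$-left regular Tanner graph expands every set of at most $K$ variable nodes by a factor of $\beta\gamma$, where $1/2<\beta<1$ and $\beta\ne2/3$. We determine, asymptotically in $K$, how many errors a symmetric message passing decoder can be guaranteed to correct from $\beta$ and $K$ alone. The answer is $\tau^*(\beta)K$ for an explicit function $\tau^*$, which vanishes below $2/3$ and exceeds $2/3$ above it. For $\beta>2/3$, every $\tau<\tau^*(\beta)$ is achieved by a soft bit flipping algorithm. It runs in polynomial time, and in linear time when $K$ is proportional to the length. The radius $\tau^*K$ is at least $8/9$ of half the designed distance, and this ratio tends to one as $\beta\to1$. A new kind of trapping set gives the matching upper bound. For $\beta<2/3$ and unrestricted degrees, no polynomial time decoder corrects any fixed fraction of $K$ unless the randomized exponential time hypothesis fails.

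**Index Terms:** Low-density parity-check codes, expander codes, bit flipping algorithms, trapping sets, error correction capability

## I. Introduction

Expansion of the Tanner graph is the main tool for proving that a low-density parity-check (LDPC) code [1] corrects worst case errors. Call a $\gamma$-left regular graph a $(K,\beta)$-expander if every set $S$ of at most $K$ variable nodes has at least $\beta\gamma|S|$ neighbors, and write $\epsilon=1-\beta$. The minimum distance implied by this property is known. It is about $K/(2\epsilon)$, and this is tight [7]. We call it the designed distance. The number of errors that an iterative decoder can be guaranteed to correct has remained unknown.

Zyablov and Pinsker [2] showed that bit flipping corrects a constant fraction of errors on random codes. Sipser and Spielman [3] showed that it corrects about $(1-2\epsilon)K$ errors whenever $\epsilon<1/4$. Chilappagari, Nguyen, Vasic and Marcellin [4] derived such expansion from the girth, and bounded the capability of bit flipping from above with trapping sets. For generalized LDPC codes of even column weight, their trapping sets show that the expansion they require is necessary for that algorithm. Feldman et al. [5] obtained the radius $\frac{1-3\epsilon}{1-2\epsilon}K$ by linear programming, and Viderman [6] obtained it in linear time for $\epsilon<1/3$. Chen, Cheng, Li and Ouyang [7] improved the radius for $\epsilon<1/4$. Their bounds range from $3K/(16\epsilon)$ to $(\sqrt2-1)K/(2\epsilon)$, that is, from 75% to 83% of half the designed distance. Codes with stronger sub-codes are treated in [8], [9].

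In this paper we pair expansion with trapping sets, as in [4], but without fixing the decoder. The two bounds then meet at a function $\tau^*(\beta)$, defined in Section II. We prove three results.

- For $\beta>2/3$, $\tau<\tau^*(\beta)$ and large $K$, a message passing decoder corrects any $\tau K$ errors on every $(K,\beta)$-expander. Its running time is polynomial, and is linear in the size of the graph when $K$ is proportional to the length (Theorem 3).
- For $\beta\ne2/3$ and $\tau>\tau^*(\beta)$, there are expanders of bounded degree and high rate on which one pattern of at most $\tau K$ errors defeats every symmetric message passing decoder (Theorem 4).
- For $\beta<2/3$, where $\tau^*=0$, no polynomial time algorithm corrects a fixed fraction of $K$ on all expanders of unrestricted degree, assuming the randomized exponential time hypothesis (Theorem 5).

Thus the value $2/3$ in [5], [6] is a true threshold for guarantees that do not depend on the degrees, and the radius jumps there. The table gives radii in units of $K$.

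| $\epsilon$ | 0.05 | 0.125 | 0.2 | 0.3 | $\to1/3$ |
|---|---|---|---|---|---|
| Best of [3], [5], [6], [7] | 4.14 | 1.50 | 0.94 | 0.25 | 0 |
| $\tau^*(1-\epsilon)$ | 4.93 | 1.93 | 1.17 | 0.75 | $2/3$ |
| Half the designed distance | 5 | 2 | 1.25 | 0.83 | $3/4$ |

For the lower bound, we apply the expansion property to a random set built from both the unknown error pattern and the decoder's current soft estimate. A sharp inequality at each check turns this into a direction in which the estimate improves. Random subsets and guessing were used in [7], and a search over flipping steps in [8], [9]. Our measure of progress is the usual one for multiplicative weights [10].

For the upper bound, we construct error patterns whose syndrome looks the same from every variable node. That local algorithms cannot tell covering graphs apart is an old principle [11], [12]. The task here is to keep the largest possible expansion. The hardness proof uses two ideas from probabilistically checkable proofs, namely routing [13] and the near transitivity of agreement between hyperplanes [14].

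Section II gives definitions and known results. Section III presents the decoder, and Section IV the trapping sets. Section V treats arbitrary decoders below expansion $2/3$. Section VI states what remains open.

## II. Preliminaries

### A. Graphs and Codes

A Tanner graph $G$ has $n$ variable nodes, each of degree $\gamma$. Check degrees are arbitrary, and $N(S)$ is the set of neighbors of $S$. The parity check matrix is $H$. A decoder receives the syndrome $H\mathbf e$ of an error pattern $\mathbf e\in\{0,1\}^n$ and must find $\mathbf e$. Throughout, $K$ is an integer and $1/2<\beta<1$.

In a $(K,\beta)$-expander, a set $S$ with $|S|\le K$ has at least $(2\beta-1)\gamma|S|$ *unique neighbors*, that is, checks with exactly one neighbor in $S$.

### B. Decoding Algorithms

**Definition 1.** In a *symmetric message passing decoder*, all variable nodes start in the same state, and the initial state of a check depends only on its syndrome bit. In each round, a node updates its state from the multiset of incoming messages. Along each edge it then sends a function of its state and of the message last received on that edge. Each variable node decides from its state whether to flip. The rules are deterministic and common to all nodes of one side, and may depend on $n$, $K$, $\gamma$ and the round. The output is the decision vector of some round, selected in any manner.

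Alphabets and the number of rounds are unrestricted. The class contains parallel bit flipping, and the syndrome forms of the Gallager A and B, min-sum and belief propagation algorithms with the parallel schedule.

### C. Expansion and Error Correction Capability

We use two known results and recall their short proofs.

**Theorem 1** [7]. *The code of a $(K,1-\epsilon)$-expander has minimum distance at least $1+(K-1)/(2\epsilon)$.*

*Proof:* The support of a nonzero codeword has no unique neighbor, so its size $D$ exceeds $K$. Split its members into pairs at every check, giving $\gamma D/2$ pairs. For a subset $S$ of the support, $\gamma|S|-|N(S)|$ is at least the number of pairs inside $S$. Averaging over all subsets of size $K$ gives $\epsilon\gamma K\ge\frac{\gamma D}{2}\cdot\frac{K(K-1)}{D(D-1)}$. ∎

**Theorem 2** [6]. *Let $\beta>2/3$ and $\kappa=(3\beta-2)/(2\beta-1)$. On a $(K,\beta)$-expander, fewer than $\kappa K$ errors can be corrected in time $O(\gamma n)$.*

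*Proof:* Call a check active if it is unsatisfied or has a marked neighbor. Repeatedly mark a variable node with at least $(2\beta-1)\gamma$ active checks. Let $E$ be the corrupt set and $M$ the marked set.

Every unique neighbor of $E\setminus M$ is active, so $E\subseteq M$ at the end. If $|E\cup M|$ ever reached $K$, counting its neighbors would give $\beta K\le|E|+(2-2\beta)(K-|E|)$, that is, $|E|\ge\kappa K$. Hence $|M|<K$. Every nonempty subset of $M$ therefore has a unique neighbor, and the values on $M$ are recovered as erasures. ∎

We also need expansion for fractional sets.

**Lemma 1.** *Let $G$ be a $(K,\beta)$-expander, and let $\mathbf x\in[0,1]^n$ have sum $X\le K$. Then*
$$\sum_{\text{checks }u}\Big(1-\prod_{v\in N(u)}(1-x_v)\Big)\ \ge\ \Big(1-\frac2{\sqrt K}\Big)\beta\gamma X .$$

*Proof:* Put each $v$ in $S$ independently with probability $x_v$. The left side is $\mathbb E|N(S)|\ge\beta\gamma\,\mathbb E\min(|S|,K)$. We have $\min(s,K)\ge s-s(s-K)_+/K$. Since $|S|$ has mean and variance at most $K$,
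$$\mathbb E\big[|S|(|S|-K)_+\big]=\sum_vx_v\,\mathbb E\big(|S\setminus\{v\}|+1-K\big)_+\le X(1+\sqrt K).$$
The lemma follows. ∎

### D. The Threshold Function

For $0<a\le1$, let $r>0$ be the solution of
$$a+r-1+(1-a)\exp(-r)=a^2/2. \tag{1}$$
It is unique because the left side increases from $0$ to $\infty$ with $r$. Put
$$C=a+r,\qquad \epsilon(a)=\frac{a^2}{2C},\qquad c=(1-\epsilon(a))\,C=1-(1-a)\exp(-r).$$

**Lemma 2.** *The functions $C$ and $\epsilon(a)$ are continuous and strictly increasing, and $\epsilon(a)$ maps $(0,1]$ onto $(0,1/3]$. Moreover,*
$$\sqrt2\,a<C\le\tfrac32a,\qquad 0<\frac1{4\epsilon(a)}-\frac1C<\frac1{10}.$$

*Proof:* Differentiating (1) gives $C'=a(1+\exp(-r))/c$, which lies in $(0,2]$ because $c\ge a$. Hence $aC'<2C$, and $\epsilon(a)$ increases. Also $\epsilon(a)\le a/2$ and $\epsilon(1)=1/3$.

Insert into (1) the Taylor bounds of orders one, two and three for $\exp(-r)$. They give, respectively,
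$$r\le a/2,\qquad C^2>2a^2,\qquad C^2-2a^2\le r^2(a+r/3).$$
Finally, $\frac1{4\epsilon(a)}-\frac1C=\frac{C^2-2a^2}{2a^2C}\le\frac7{72}$. ∎

**Definition 2.** For $2/3<\beta<1$, let $\tau^*(\beta)=1/C$, where $a$ is determined by $\epsilon(a)=1-\beta$. For $\beta<2/3$, let $\tau^*(\beta)=0$.

For $\beta>2/3$, the ratio of $\tau^*K$ to half the designed distance is $2a^2/C^2\ge8/9$. By Lemma 2 it tends to one as $\beta\to1$.

## III. Expansion and Soft Bit Flipping

In this section we construct the messages of the decoder and then prove the main theorem.

### A. Definitions

Fix $a\in(0,1)$ and put $L=-\ln(1-c)=r-\ln(1-a)$. The next lemma defines the probability $x(z,i)$ with which a node enters our random set. Here $z$ is the decoder's doubt about the node, and $i=1$ if the node is corrupt.

**Lemma 3.** *There are a nonincreasing function $\lambda:[0,1/2]\to(0,L-r]$ and a constant $c_0>0$ such that*
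$$T(z,i)=Lz+\lambda(z)(i-z),\qquad x(z,i)=1-\exp(-T(z,i))\qquad(i=0,1)$$
*have the following properties.*

1. *$x(z,i)=Cz+\sigma(z)(i-z)$, where $0\le\sigma(z)\le1$.*
2. *$(1-z)\exp(-2T(z,0))+z\exp(-2T(z,1))\ge1-2cz$.*
3. *$x(z,i)\ge c_0|i-z|$.*

*Proof:* For $0\le b\le a$ let
$$\Phi(z,b)=C+\sum_{j\ge2}\frac{(1-z^{j-1})b^j+z^{j-1}C^j}{j}.$$
The series converges because $Cz\le3/4$. It increases in $b$, and also in $z$ because $b<C$. We have $\Phi(z,a)\ge\Phi(0,a)=L$. By Lemma 2, $(1-C/2)^2>1-C+a^2/2=1-c$, so
$$\Phi(z,0)\le\Phi(1/2,0)=-2\ln(1-C/2)<L.$$
Hence $\Phi(z,b)=L$ has a unique root $b(z)\in(0,a]$, and this root is nonincreasing in $z$. Put $\lambda=-\ln(1-b)$.

Let $i$ equal $1$ with probability $z$ and $0$ otherwise, and write $x=x(z,i)$. Summing the series in $z\Phi=zL$ gives
$$1-Cz=\exp(-(L-\lambda)z)\,(1-zb)=\mathbb E(1-x).$$
So $\mathbb Ex=Cz$, which is property 1 with $\sigma(z)=x(z,1)-x(z,0)$.

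Property 2 is trivial for $z=0$, so let $z>0$. The function $\psi(y)=(-\ln(1-y)-y)/y^2$ is increasing, and
$$\mathbb E[x^2\psi(x)]=\mathbb ET-\mathbb Ex=(L-C)z=za^2\psi(a).$$
The term $i=1$ alone shows that $x(z,1)\le a$. Thus $x\le a$ always, and the same identity gives $\mathbb Ex^2\ge a^2z$. Therefore $\mathbb E(1-x)^2\ge1-2Cz+a^2z=1-2cz$.

Finally, $T(z,1)\ge\lambda(1/2)$ and $T(z,0)\ge rz$. So property 3 holds with $c_0=\min(b(1/2),r/2)$. ∎

The following inequality is the central step. Its coefficients are the check-to-variable messages.

**Lemma 4.** *Consider a check with parity $s$ whose neighbors have values $z_v\in[0,1/2]$. There are explicit numbers $\theta_v$, with $|\theta_v|\le L+2$, such that every binary vector $(i_v)$ of parity $s$ satisfies*
$$1-\prod_v\big(1-x(z_v,i_v)\big)\le c\sum_vz_v+\sum_v\theta_v(i_v-z_v). \tag{2}$$

*Proof:* Put $m=\sum z_v$, $k=\sum i_v$ and $D=\sum\lambda(z_v)(i_v-z_v)$. The product in (2) equals $\exp(-T)$, where $T=Lm+D$.

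*Case 1: $m\ge1$ or $s=1$.* Since $\exp(-D)\ge1-D$,
$$1-\exp(-T)\le1-(1-c)^m+(1-c)^mD.$$
If $m\ge1$, then $1-(1-c)^m\le cm$, and we take $\theta_v=(1-c)^m\lambda(z_v)$. If $m<1$ and $s=1$, then $k\ge1$, so $1-(1-c)^m\le c\le cm+c(k-m)$. In that event we add $c$ to every $\theta_v$.

*Case 2: $m<1$ and $s=0$.* Let $p=\max(m/2,\max_vz_v)\le1/2$, and put $T_0=2T(p,0)$ and $T_1=2T(p,1)$. Then $T_0\le T_1$ and $(1-p)T_0+pT_1=2pL$.

Let $\Lambda(y)=\exp(-T_1)(1+T_1-y)$ be the tangent to $\exp(-y)$ at $T_1$. The difference $\exp(-y)-\Lambda(y)$ is nonnegative, and it decreases for $y\le T_1$. Let $\Delta\in[0,1]$ be its value at $T_0$.

If $k=0$, the monotonicity of $\lambda$ gives $T=\sum(L-\lambda(z_v))z_v\le T_0$. Otherwise $k\ge2$. In both cases,
$$\exp(-T)\ge\Lambda(T)+\Delta(1-k/2).$$
Since $m\le2p$, the right side is at least
$$\Lambda(2pL)+(1-p)\Delta-\exp(-T_1)D-\tfrac\Delta2(k-m).$$
The first two terms sum to $(1-p)\exp(-T_0)+p\exp(-T_1)$, which is at least $1-2cp$ by Lemma 3. Hence
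$$1-\exp(-T)\le2cp+\exp(-T_1)D+\tfrac\Delta2(k-m).$$

If $2p=m$, take $\theta_v=\exp(-T_1)\lambda(z_v)+\Delta/2$. Otherwise a unique neighbor $v^*$ has $z_{v^*}=p>m/2$. Even parity implies $i_{v^*}\le\sum_{v\ne v^*}i_v$, and so
$$2p-m\le\sum_{v\ne v^*}(i_v-z_v)-(i_{v^*}-z_{v^*}).$$
In that event we subtract $c$ from $\theta_{v^*}$ and add $c$ to the other $\theta_v$. ∎

The decoder keeps a real number $\ell_v$ at each variable node. Its soft estimate of $e_v$ is $w_v=1/(1+\exp(-\ell_v))$. It uses a step size $\eta$ and a depth $J$, which are chosen below.

**Soft Bit Flipping Algorithm**

Start with $\ell_v=\ln(K/n)$. A round of type $j\in\{0,1\}$ has three steps.

- Each variable node sets $f_v=1$ if $w_v>1/2$ and $f_v=0$ otherwise. It sends $f_v$ and $z_v=|w_v-f_v|$ to its checks.
- Each check $u$ adds the bits $f_v$ to its syndrome bit. It returns the numbers $\theta_{uv}$ of Lemma 4 for the resulting parity.
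- Each variable node adds $\eta g_v^j$ to $\ell_v$, where
$$g_v^0=(-1)^{f_v}\sigma(z_v)-C,\qquad g_v^1=(-1)^{f_v}\Big(\frac1\gamma\sum_{u\in N(v)}\theta_{uv}-\frac cC\,\sigma(z_v)\Big).$$

Try every sequence of at most $J$ types. After each, flip the nodes with $w_v>1/2$ and apply the algorithm of Theorem 2. Accept a resulting error pattern if it has the given syndrome and weight at most $\tau K$.

The marking and erasure steps of Theorem 2 can be run in parallel, and the sequences can be tried one after another. So this algorithm can be realized as a decoder in the sense of Definition 1.

### B. The Main Theorem

**Theorem 3.** *Let $2/3<\beta<1$ and $0<\tau<\tau^*(\beta)$. There are constants $K_0$ and $A$ such that, on every $(K,\beta)$-expander with $K_0\le K\le n$, soft bit flipping corrects every pattern of at most $\tau K$ errors in time $O(\gamma n(n/K)^A)$. All constants depend only on $\beta$ and $\tau$.*

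*Proof:* By Lemma 2 we can choose $a\in(0,1)$ with $\beta_0:=c/C<\beta$ and $C\tau<1$. Put
$$\mu=\min\{1-C\tau,\ (\beta-\beta_0)/2\}.$$
Take $K_0$ so large that $(1-2/\sqrt K)\beta\ge\beta_0+\mu$ for $K\ge K_0$. Since $\tau<1/(4\epsilon)$, Theorem 1 lets us also assume that the minimum distance exceeds $2\tau K$. Then only the true pattern $\mathbf e$ can be accepted.

Let $R=\sum_v|e_v-w_v|$. We first show that one of the two directions always points toward $\mathbf e$.

**Lemma 5.** *For every $\mathbf w\in[0,1]^n$ there is $j\in\{0,1\}$ with $\langle\mathbf g^j,\mathbf e-\mathbf w\rangle\ge\mu c_0R$.*

*Proof:* Let $i_v=e_v\oplus f_v$, so that $i_v-z_v=(-1)^{f_v}(e_v-w_v)$. Put $x_v=x(z_v,i_v)$ and $X=\sum x_v$. By Lemma 3, $X\ge c_0R$ and
$$X=C\sum_vz_v+\sum_v\sigma(z_v)(i_v-z_v). \tag{3}$$

Suppose $X>K$. Since $z_v\le w_v$, equation (3) gives
$$X\le C\sum_ve_v+\langle\mathbf g^0,\mathbf e-\mathbf w\rangle\le C\tau X+\langle\mathbf g^0,\mathbf e-\mathbf w\rangle .$$
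Hence $\langle\mathbf g^0,\mathbf e-\mathbf w\rangle\ge\mu X$.

Suppose $X\le K$. Sum (2) over all checks, apply Lemma 1 and divide by $\gamma$. This gives
$$(\beta_0+\mu)X\le c\sum_vz_v+\sum_v\Big(\frac1\gamma\sum_{u\in N(v)}\theta_{uv}\Big)(i_v-z_v).$$
Subtracting $\beta_0$ times (3) leaves $\mu X\le\langle\mathbf g^1,\mathbf e-\mathbf w\rangle$. ∎

Now consider the potential
$$\Psi=\sum_v\big[\ln(1+\exp\ell_v)-e_v\ell_v\big]\ge0 .$$
Initially $\Psi\le K+\tau K\ln(n/K)$. All entries of $\mathbf g^j$ are at most $B=L+3$ in absolute value. Set $\eta=\mu c_0/(2B^2)$, so that $\eta B\le1$. For $|y|\le1$,
$$\ln(1-w+w\exp y)\le wy+\min(w,1-w)\,y^2 .$$
This follows from $\exp y\le1+y+y^2$ and the symmetry $(w,y)\mapsto(1-w,-y)$. Since $\sum z_v\le R$, a round of the type given by Lemma 5 changes $\Psi$ by at most
$$-\eta\mu c_0R+\eta^2B^2R=-\eta\mu c_0R/2 .$$

While $\mathbf f$ differs from $\mathbf e$ in at least $\kappa K$ places, we have $R\ge\kappa K/2$. So some sequence of at most $J=O(1+\ln(n/K))$ types leaves fewer than $\kappa K$ errors, and Theorem 2 removes them. There are $O(2^J)$ sequences. Each needs $O(\gamma n)$ operations beyond those for its longest proper prefix.

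Exact real arithmetic is not needed. Lemma 5 holds for any $\mathbf w$, so we may apply it after rounding each $w_v$ to within a small multiple of $K/n$. We may also compute $\mathbf g^j$ to within a small constant. While $R\ge\kappa K/2$, these errors cost at most half of the progress. Words of $O(\log n)$ bits therefore suffice. ∎

**Corollary 1.** *Fix $\gamma$, $\alpha>0$ and $0<\epsilon<1/3$. For large $n$, the code of every $(\alpha n,1-\epsilon)$-expander can be decoded from $\big(\frac1{4\epsilon}-\frac1{10}\big)\alpha n$ errors in time $O(n)$.*

## IV. Layers and Trapping Sets

We now show that Theorem 3 cannot be improved by any symmetric message passing decoder. Inequality (2) is asymptotically tight for two kinds of checks of large degree. One kind always contains exactly one corrupt node. The other rarely contains any, and then contains two. We build graphs from these two kinds.

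**Definition 3.** Let $V$ be a set of $n_1$ variable nodes, and let $E\subseteq V$ have size $t$. An *odd layer* is a partition of $V$ in which every block contains exactly one node of $E$. An *even layer* is a partition in which every block contains zero or two. The *loss* of $S\subseteq V$ in a layer is $|S|$ minus the number of blocks that meet $S$.

Any $\gamma$ layers define a $\gamma$-left regular Tanner graph whose checks are the blocks. A *random $Q$-lift* replaces each node by $Q$ copies, and each edge by an independent random perfect matching between the copies. If the $Qt$ copies of $E$ are corrupt, the unsatisfied checks are exactly those that come from odd layers.

**Lemma 6.** *Fix $C>0$ and $0<\epsilon_1<1-\beta$, and let $t$ be sufficiently large. Suppose that in a random layer, every $S$ with $|S|\le Ct$ has expected loss at most $\epsilon_1|S|$. For a suitable $\gamma=O(t\ln n_1)$ and every $Q$, a random $Q$-lift of $\gamma$ independent layers is a $(Q\lfloor Ct\rfloor,\beta)$-expander with probability at least $2/3$.*

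*Proof:* Let $\zeta=(1-\beta-\epsilon_1)/3$ and $\gamma=\lceil\zeta^{-2}(Ct+1)\ln n_1\rceil$. By Hoeffding's inequality, a given set of size at most $Ct$ has average loss above $(\epsilon_1+\zeta)|S|$ with probability at most $\exp(-2\zeta^2\gamma)$. There are at most $n_1^{Ct+1}$ such sets. So with probability tending to one, the base graph is a $(\lfloor Ct\rfloor,\beta+2\zeta)$-expander.

Fix a set $S$ of $s\le Q\lfloor Ct\rfloor$ nodes of the lift. There are at most $(3n_1Q/s)^s$ choices. Let $x_v$ be the fraction of the copies of $v$ that lie in $S$. Then $\mathbb E|N(S)|$ is $Q$ times the left side in Lemma 1, and hence is at least $(\beta+\zeta)\gamma s$. Reveal the $\gamma s$ edges leaving $S$ one at a time.

Suppose $s\ge Q/n_1^2$. Each step changes the conditional expectation of $|N(S)|$ by at most one, since two outcomes can be coupled by a transposition. By Azuma's inequality, $S$ fails to expand with probability at most $\exp(-\zeta^2\gamma s/2)\le n_1^{-Cts/2}$. There are at most $(3n_1^3)^s$ sets of this size.

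Suppose $s<Q/n_1^2$. Each edge reaches an already reached check with probability at most $2s/Q$. So $S$ fails with probability at most $2^{\gamma s}(2s/Q)^{\zeta\gamma s}$. The sum over all sets of this size is at most $[6n_12^\gamma(2/n_1^2)^{\zeta\gamma-1}]^s$.

In both cases the total for size $s$ is at most $n_1^{-s}$ when $t$ is large. Summing over $s$ completes the proof. ∎

For a set $S$, write $|S\cap E|=\xi t$ and $|S\setminus E|=yt$. Its losses in our even and odd layers will be governed by
$$\phi_0=\xi^2/2,\qquad\phi_1=\xi+y-1+(1-\xi)\exp(-y).$$
Equation (1) says that these are equal at $(\xi,y)=(a,r)$.

**Lemma 7.** *Let $0\le\xi\le1$ and $y\ge0$.*

1. *We have $\phi_1\le y$ and $\frac23\phi_0+\frac13y\le\frac13(\xi+y)$.*
2. *Let $0<a<1$ and $\pi=1/(1+\exp(-r))$. If $\xi+y\le C$, then $(1-\pi)\phi_0+\pi\phi_1\le\epsilon(a)(\xi+y)$.*

*Proof:* Part 1 is immediate. For part 2, let $\phi=(1-\pi)\phi_0+\pi\phi_1$. This function vanishes at the origin and is convex along rays within the region. So it suffices to consider the boundary segments $\xi+y=C$ and $\xi=1$.

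On the first segment, the derivative of $\phi$ in $\xi$ is $\xi(1-\pi-\pi\exp(\xi-C))$. The maximum is therefore at $\xi=a$, where $\phi=a^2/2=\epsilon(a)C$.

On the second segment, $\phi-\epsilon(a)(\xi+y)$ has slope $\pi-\epsilon(a)>0$ in $y$. Its maximum therefore lies on the first segment. ∎

**Theorem 4.** *Let $1/2<\beta<1$, $\beta\ne2/3$, $\tau>\tau^*(\beta)$ and $R_0<1$. For some $\alpha>0$ there is an infinite family of $(\alpha n,\beta)$-expanders with bounded degrees and rate at least $R_0$, each having a pattern of at most $\tau\alpha n$ errors on which every symmetric message passing decoder fails.*

*Proof:* By Lemmas 2 and 7, there are $\pi\in(0,1)$, $C>1/\tau$ and $\epsilon_0<1-\beta$ such that
$$(1-\pi)\phi_0+\pi\phi_1\le\epsilon_0(\xi+y)\quad\text{whenever }\xi+y\le C.$$
For $\beta<2/3$, take $\pi=\epsilon_0=1/3$ and any $C>1/\tau$. For $\beta>2/3$, take $a$ slightly smaller than in Definition 2.

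Fix a large even $t$ with $t\le\tau\lfloor Ct\rfloor$. Then take a much larger even $\rho$, and let $n_1=\rho^2t$.

Choose the odd layer uniformly among those with blocks of size $\rho^2$. The block of a node in $E\setminus S$ misses $S$ with probability at most
$$\Big(1-\frac{yt}{n_1-t}\Big)^{\rho^2-1}\le\exp(-y).$$
So the expected loss is at most $t\phi_1$.

Choose the even layer uniformly among those with blocks of size $\rho$. The loss is at most the number of pairs of $S$ that share a block. Pairs inside $E$ contribute $\binom{\xi t}2/(t-1)\le t\phi_0$ in expectation. Any other pair shares a block with probability at most $\rho/(n_1-t-1)$. For $|S|\le Ct$, these pairs contribute $O(|S|/\rho)$.

Use the odd layer with probability $\pi$ and the even layer otherwise. For large $\rho$, Lemma 6 gives a $(Q\lfloor Ct\rfloor,\beta)$-expander of length $Qn_1$ for every $Q$. Its rate is at least $1-\gamma/\rho$. This exceeds $R_0$ for large $\rho$, because $\gamma=O(\ln\rho)$ once $t$ is fixed.

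Let the copies of $E$ be corrupt. All unsatisfied checks have degree $\rho^2$, and all satisfied checks have degree $\rho$. Every variable node has the same number of checks of each kind. By induction on the round, a message depends only on its direction and on the kind of its check. All variable nodes are therefore always in the same state. The decoder flips all of them or none, and fails. ∎

*Remark:* Linear programming decoding [5] cannot single out this pattern either. The constant vector $\rho^{-2}$ satisfies the relaxed constraint of every check and has the same weight as $\mathbf e$.

## V. Arbitrary Decoders below Expansion Two Thirds

In this section we hide a satisfying assignment in a trapping set of the same type. The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$. We use two published results.

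- If 3-SAT restricted to formulas with at most one satisfying assignment has randomized algorithms of time $O(2^{\delta\nu})$ for every $\delta>0$, then rETH fails [15].
- For every $\delta>0$, a 3-CNF formula can be rewritten, in time $2^{\delta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\delta\nu}$ 3-CNF formulas on the same variables, each with $O(\nu)$ clauses [16].

**Theorem 5.** *Assume rETH, and fix $1/2<\beta<2/3$, $\tau>0$ and $\delta>0$. No randomized polynomial time algorithm corrects every pattern of at most $\tau K$ errors, with probability at least $2/3$, on all $(K,\beta)$-expanders with $n^{1-\delta}\le K\le n$ and unrestricted degrees.*

By the two results above, it suffices to use such an algorithm to solve, in time $2^{o(\nu)}$, a formula with $O(\nu)$ clauses and exactly one satisfying assignment. Unsatisfiable formulas are handled by a time limit and a final check.

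Fix $C>1/\tau$. Put $t=2\nu^2$, and choose a prime $q$ between $t^5$ and $2t^5$.

### A. Encoding the Formula

Take $Y\subset\mathbb F_q$ of size $h=O(\nu^{1/5})$, with $h$ divisible by three. After repeating clauses and literals, we can identify the occurrences of literals with the points of $Y^5$, placing each clause on a line parallel to the first axis.

Let $\chi(p)$ be the value that makes the literal at $p$ true. Let $\omega_1$ permute the three points of each clause cyclically, and let $\omega_2$ do the same for the occurrences of each variable. Satisfying assignments correspond to functions $f:Y^5\to\mathbb F_q$ with
$$f^2-f=0,\qquad f\circ\omega_2-f=0,\qquad\prod_{j=0}^2(f-\chi)\circ\omega_1^j=0. \tag{4}$$

A *$k$-operation* maps a polynomial $P$ in five variables to $\sum_{y\in Y}A_y\cdot P|_{x_k=y}$. Here the $A_y$ are fixed polynomials of degree less than $h$ in each variable. We need two examples.

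- The remainder $R_kP$ modulo $\prod_{y\in Y}(x_k-y)$ is a $k$-operation, by Lagrange interpolation. A polynomial $P$ vanishes on $Y^5$ if and only if $R_5\cdots R_1P=0$.
- If a permutation $\omega$ of $Y^5$ changes only coordinate $k$, a $k$-operation produces a polynomial equal to $P\circ\omega$ on $Y^5$. Take $A_y$ to interpolate the indicator of $\omega(p)_k=y$.

Every permutation of $Y^5$ is a product of nine permutations that each change one coordinate. This is the standard routing argument by bipartite edge coloring [17], and it is efficient.

Start from an unknown polynomial $F_0$. A bounded number of ring operations and $k$-operations then yields three polynomials that are all zero exactly when $F_0|_{Y^5}$ satisfies (4). Let $F$ be the tuple consisting of $F_0$ and all intermediate results. Impose the defining equation of each intermediate result, the vanishing of the three final ones, and $R_kF_0=F_0$ for every $k$.

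This system has exactly one solution. Its entries have total degree at most some $d=O(h)$, and we take $d\ge5h$. For any tuple of degree at most $d$, every equation has degree at most $2d$. Each equation has a *direction* $k$, such that its restriction to a hyperplane parallel to axis $k$ depends only on the restriction of $F$.

### B. Variable Nodes

For each *position* $i\in\{1,\dots,t\}$ and each $k\le5$, choose independently a uniform affine hyperplane $P_{ik}\subset\mathbb F_q^5$ parallel to axis $k$. With probability $1-O(t^4/q)$, any four of their normals are linearly independent. We assume this from now on, except in the probability estimate of Lemma 8.

A *label* at $i$ assigns to each $P_{ik}$ a tuple of polynomials on it of degree at most $d$. The five tuples must agree on intersections, and the equations of direction $k$ must hold on $P_{ik}$.

Let $V$ be the set of all labels at all positions. It can be listed in time $2^{O(M)}$, where $M=O(\nu^{4/5}\log\nu)$ is an integer such that each position has at most $2^M/t$ labels. The solution $F$ gives one label at each position, and these labels form $E$.

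The *trace* on $\{i,j\}$ of a label at $i$ or $j$ is its restriction to all the sets $P_{ik}\cap P_{jk'}$. Labels at $i$ and $j$ are *consistent* if their traces are equal.

**Lemma 8.** *With probability $1-o(1)$, the following holds for every $i$ and every set $U$ of at most $Ct$ labels at $i$. On average over $j\ne i$, the labels in $U$ have $(1-o(1))|U|$ distinct traces on $\{i,j\}$.*

*Proof:* Fix $i$ and its hyperplanes. Two labels at $i$ differ on some $P_{ik}$ by a nonzero polynomial, which vanishes on at most $d$ hyperplanes of $P_{ik}$. So at most $(d+1)(q+1)$ of the more than $q^4$ choices of $P_{jk}$ fail to distinguish them.

Call $j$ bad for a set $W$ of at most $Ct$ labels if two of them have the same trace. These events are independent over $j$, and each has probability at most $(Ct)^2/q\le1/(2t)$. Hence $W$ has at least $2M|W|$ bad positions with probability at most $2^{-2M|W|}$. By a union bound, with probability $1-o(1)$ this happens for no $i$ and no nonempty $W$.

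Now let $D_j$ be $|U|$ minus the number of traces of $U$ on $\{i,j\}$. Then $U$ contains at least $D_j/2$ disjoint pairs with equal traces. Keep each label of $U$ independently with probability $|U|^{-1/2}$. Position $j$ is bad for the kept set with probability at least $D_j/(4|U|)$. Therefore
$$\sum_jD_j\le8M|U|^{3/2}\le8M\sqrt{Ct}\,|U|=o(t|U|).$$
This proves the lemma. ∎

**Lemma 9.** *Let $|S|\le Ct$. Let $\Gamma$ be a graph on $S$ in which every edge joins consistent labels at different positions, not both in $E$. Suppose each vertex has at most one neighbor at each position. Then $\Gamma$ has $o(t|S|)$ edges.*

*Proof:* We first show that any $2d+1$ pairwise consistent labels at distinct positions lie in $E$. List their hyperplanes, with defining affine forms $l_1,l_2,\dots$, and consider one entry of the tuples.

Suppose a polynomial of degree at most $d$ matches the data on the first $j$ hyperplanes. On the next hyperplane, its difference from the data vanishes on $j$ distinct hyperplane sections. The difference is therefore $l_1\cdots l_jU$, where $U=0$ or $\deg U\le d-j$. Adding $l_1\cdots l_j$ times an extension of $U$ gives a match on $j+1$ hyperplanes.

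By induction, all the labels are restrictions of one tuple of degree at most $d$. Each equation holds for this tuple on $2d+1$ hyperplanes, and hence identically. So the tuple is the unique solution, as claimed.

Next, two inconsistent labels at $i$ and $j$ differ by a nonzero polynomial on some $P_{ik}\cap P_{jk'}$. A common neighbor at position $l$ makes this polynomial vanish on the section by $P_{l1}$. These sections are distinct for distinct $l$, so the two labels have at most $d$ common neighbors.

By the first claim, no vertex has $2d$ pairwise consistent neighbors. By Turán's theorem, the neighbors of a vertex of degree $D$ include at least $\frac D2(\frac D{2d}-1)$ inconsistent pairs. Summing over vertices and using convexity, the average degree $\bar D$ satisfies $\bar D(\frac{\bar D}{2d}-1)\le d|S|$. Thus $\bar D=O(d\sqrt t)=o(t)$. ∎

### C. The Reduction

*Proof of Theorem 5:* The odd layer partitions $V$ by position. The loss of $S$ in it is at most $|S\setminus E|=yt$.

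For the even layer, take a uniform perfect matching of the positions. Two labels share a block if they belong to the same matched pair and have the same trace on it. Every block contains zero or two elements of $E$. Neither layer requires knowledge of $E$.

Let $|S|\le Ct$. Its loss in the even layer has two parts. Equal traces within one position contribute $o(|S|)$ in expectation, by Lemma 8. The remaining loss is the number of blocks that meet $S$ at both positions. Its expectation is $1/(t-1)$ times the number of choices of a pair $\{i,j\}$ and a trace that $S$ realizes at both $i$ and $j$.

Exactly $\binom{\xi t}2$ of these choices are realized by two elements of $S\cap E$. For each other choice, join one pair of labels that realizes it. The resulting graph satisfies Lemma 9. So the expected loss in the even layer is at most $t\phi_0+o(|S|)$.

Use the odd layer with probability $1/3$. By Lemma 7, the expected loss is at most $(1/3+o(1))|S|$. Since $\beta<2/3$, Lemma 6 applies. Take $Q=n_1^{\lceil1/\delta\rceil}$. With constant probability we obtain a $(K,\beta)$-expander of size $2^{O(M)}=2^{o(\nu)}$, where $K=Q\lfloor Ct\rfloor\ge n^{1-\delta}$.

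The copies of $E$ form a pattern of $Qt\le\tau K$ errors. Its syndrome is known, since it is the indicator of the odd layers. If $K\le n$, the assumed decoder recovers this pattern. If $K>n$, the code has no nonzero codeword, and Gaussian elimination recovers it. The interpolation in Lemma 9 then yields $F_0$, and hence the satisfying assignment. Repeating a constant number of times gives a randomized algorithm of time $2^{o(\nu)}$, contradicting rETH. ∎

## VI. Concluding Remarks

For $\beta\ne2/3$, we have determined the asymptotic error correction capability that expansion alone guarantees under symmetric message passing. It is close to half the designed distance when $\beta>2/3$, but always strictly smaller. Under rETH, $2/3$ is also the threshold at which polynomial time decoders begin to correct a fraction of $K$ that is independent of the degrees.

The upper bounds concern guarantees stated in terms of $\beta$ and $K$ only. They do not exclude larger radii that depend on the degrees or the girth. Theorem 4 does not cover serial or randomized schedules, and Theorem 5 uses graphs of unbounded degree. The constants in Theorem 3 are large because of the search over round types.

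For $\beta>2/3$, we do not know whether a polynomial time decoder outside Definition 1 can enter the interval between $\tau^*K$ and $K/(4\epsilon)$, whose length is less than $K/10$. The case $\beta=2/3$ is open, as is the corresponding threshold function for the generalized LDPC codes of [4].
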